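\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Qset}{\mathcal Q}
\newcommand{\FFR}{\mathcal F_{\rm Fr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A primal proof of near-field super-resolution]
{A Short Primal Proof of Near-Field Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Point sources in the Fresnel region of a finite aperture can be recovered
by total-variation minimization. Daei, Fodor, and Skoglund proved this
under their quadratic-phase aperture certification (QPAC) condition, by
constructing a Hermite dual certificate for each choice of source phases.
We prove the full theorem, with the same constants, without a certificate.
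Expand a vector along the support atoms and their angular tangents, and
add the moduli of the coefficients of the atoms only. Under QPAC this
defines a seminorm that is less than one on every atom outside the
support, and recovery follows from the triangle inequality. The argument
consists of one diagonal-dominance inequality and one Taylor expansion.
It also shows that the near-support hypothesis can be weakened.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{What does it cost to imitate a source?}

Many scenes produce the same samples on a finite aperture.
Total-variation (TV) minimization chooses among them by mass. It finds the
true scene when imitation is wasteful, that is, when a unit of mass in a
wrong place always accounts for less than a unit of true amplitude.

For the Fresnel model with discrete ranges and continuous angles, Daei,
Fodor, and Skoglund \cite{DFS} give a sufficient condition for recovery in
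terms of three budgets. These measure interactions within the support,
near it, and far from it. Their proof passes to the dual side and
interpolates the phases of the sources. Yet no phase appears in the
budgets, and the conclusion holds for all phases. This suggests a
question:
\begin{quote}
Do the three budgets bound the cost of imitation directly?
\end{quote}
They do, provided that the tangents at the sources are counted as free.

\subsection{Why the support atoms are not enough}

Let $\psi_1,\dots,\psi_L$ be the normalized responses of the sources. A
first attempt is to project another response $\psi_q$ onto their span and
take the $\ell^1$ norm of the coefficients. As $q$ leaves one source,
however, the coefficients of the others typically grow linearly, and the
norm exceeds one. We therefore add the unit angular tangents $h_\ell$, and
put
\begin{equation}\label{eq:Lambda}
 \Lambda(x):=\sum_{\ell=1}^L|\alpha_\ell|
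 \qquad\text{when}\qquad
 x=\sum_{\ell=1}^L(\alpha_\ell\psi_\ell+\beta_\ell h_\ell)+z,
\end{equation}
with $z$ orthogonal to all $\psi_\ell$ and $h_\ell$. First-order motion is
now absorbed by the $\beta_\ell$, and curvature decides whether
$\Lambda(\psi_q)<1$.

\subsection{Main recovery result}

Theorem~\ref{thm:main} is the main theorem of \cite{DFS}: if the budgets
$\eta_{\rm SS}$, $\eta_{\rm near}$, $\eta_{\rm far}$ of a support class are
all below one, then TV minimization recovers each measure in the class,
whatever its complex amplitudes. In our proof the first budget shows that
$\Lambda$ is well defined and is dominated by a weighted sum of
correlations. The other two then give $\Lambda(\psi_q)<1$ off the support.

\subsection{Comparison with related work}

The proof in \cite[Appendices A, C, D]{DFS} is the only earlier proof of
this theorem known to us. It follows the interpolation method of Cand\`es
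and Fernandez-Granda \cite{CFG}, which was developed for general kernels in
\cite{DP,BLPF,PKP}. It inverts a $2L\times2L$ Hermite system, bounds the
solution and its distance from the ideal one, and estimates the curvature
and Taylor remainders of the squared modulus of the interpolant. It then
converts the interpolant into an adjoint polynomial, proves that the active
atoms are independent, and analyzes equality in TV duality. We take the
model, the gauge, the near-far decomposition, and the constants from
\cite{DFS}, but use none of its lemmas.

The primal viewpoint comes from finite dictionaries. The first attempt
described above is Tropp's exact recovery condition \cite{Tropp}, and our
last step adapts the standard argument that this condition implies $\ell^1$
recovery. Verifying it through sums of correlations and diagonal dominance
goes back to \cite{Tropp,GN}. Versions in which some atoms are free occur
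in recovery with partial support information \cite{HSIG}. Elvira,
Gribonval, Soussen, and Herzet \cite{EGSH} verify Tropp's condition for
certain continuous dictionaries with nondifferentiable kernels, and their
Example~1 shows that it fails for Gaussian atoms. Representing a displaced
atom by an atom and its derivative is the idea of continuous basis pursuit
\cite{ETS}. What we add is that, with the tangents as free atoms, the QPAC
budgets are already bounds for a condition of Tropp's type.

\subsection{Contributions and organization}

\begin{enumerate}
\item We derive the QPAC theorem from two short lemmas about $\Lambda$. No
interpolation problem is solved, no phases are chosen, and duality is not
used.
\item We show that the second-derivative bound over the near set is needed
only at the support points. Its term in the near budget can be dropped for
small radii (Remark~\ref{rem:sharper}).
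\end{enumerate}
Section~\ref{sec:model} gives the definitions and the theorem, and
Section~\ref{sec:discussion} relates the two proofs.
Appendix~\ref{app:proof} contains the entire argument.

\medskip
\paragraph{Notation and conventions.}
A prime denotes an angular derivative at fixed range. Inner products
conjugate their first entry, and $\rho_{\rm sp}$ is the spectral radius.
Sums over $\ell$ run from $1$ to $L$ unless restricted.

\section{Models and main results}\label{sec:model}

The definitions in this section are those of \cite[Section 2]{DFS}.

\subsection{The semi-discrete Fresnel model}

Take $N_r$ sensors with spacing $d>0$, a wavenumber
$k_\lambda=2\pi/\lambda>0$, ranges
$r_1,\dots,r_{N_d}\in[r_{\min},r_{\max}]\subset(0,\infty)$, and a compact
interval $\Theta\subset(0,\pi)$. A point $q=(i,\theta)$ of
$\Qset:=\{1,\dots,N_d\}\times\Theta$ has the response
\[
 a_q[n]:=\exp\Bigl(\mathrm i k_\lambda dn\cos\theta
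 -\mathrm i\tfrac{k_\lambda d^2n^2}{2r_i}\sin^2\theta\Bigr),
 \qquad 0\le n<N_r .
\]
For a finite complex measure $\nu$ on $\Qset$, put
$\FFR\nu:=\int a_q\,d\nu(q)$ and $\|\nu\|_{\TV}:=|\nu|(\Qset)$.

\subsection{Gauged atoms and near-far decomposition}

Let $\rho$ be a nonzero, nonnegative taper and let
$b_n:=\rho_n/\sum_m\rho_m$. We restrict vectors to the indices with
$b_n>0$ and use the inner product $\ip xy:=\sum_nb_n\overline{x[n]}y[n]$.
With $\bar n:=\sum_nb_nn$ and $\overline{n^2}:=\sum_nb_nn^2$, the gauged
atom is the unit vector
\[
 \psi_q:=e^{-\mathrm i\chi(q)}a_q,\qquad
 \chi(q):=k_\lambda d\,\bar n\cos\theta
 +\tfrac{k_\lambda d^2}{4r_i}\overline{n^2}\cos2\theta .
\]
(Normalizing the weights, where \cite{DFS} normalizes the atoms, changes
none of the kernels below.) Set
$g_\tau[n]:=n-\bar n+\tau(n^2-\overline{n^2})$. Differentiation gives
\[
 \psi_q'[n]=-\mathrm ik_\lambda d\sin\theta\;g_\tau[n]\,\psi_q[n],
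 \qquad \tau=d\cos\theta/r_i .
\]
Hence $\sigma_q:=\|\psi_q'\|$ satisfies
\[
 \sigma_q^2\ge\underline\sigma^2
 :=(k_\lambda d)^2\,\min_{\theta\in\Theta}\sin^2\theta\;
 \min_{\tau\in I_\tau}\sum_nb_ng_\tau[n]^2,
\]
where $I_\tau$ is the interval of values of $d\cos\theta/r$ on
$[r_{\min},r_{\max}]\times\Theta$. As in \cite{DFS}, we assume
$\underline\sigma^2>0$ and set $h_q:=\psi_q'/\sigma_q$. Since
$\sum_nb_ng_\tau[n]=0$, we have $\ip{\psi_q}{\psi_q'}=0$ for every
$\theta\in(0,\pi)$. This identity and its derivative show that
\begin{equation}\label{eq:gauge}
 \psi_q,\ h_q\ \text{are orthonormal},\qquad
 \ip{\psi_q}{\psi_q''}=-\sigma_q^2 .
\end{equation}
The kernels are, for $m=2,3$,
\begin{align*}
 K(q,p)&:=\ip{\psi_q}{\psi_p},& H(q,p)&:=\ip{\psi_q}{h_p},\\
 dK(q,p)&:=\ip{h_q}{\psi_p},& dH(q,p)&:=\ip{h_q}{h_p},\\
 d^mK(q,p)&:=\ip{\psi_q^{(m)}}{\psi_p},&
 d^mH(q,p)&:=\ip{\psi_q^{(m)}}{h_p}.
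\end{align*}
Fix a radius $\varpi>0$. The \emph{near set} of a support
$S=\{p_\ell=(i_\ell,\theta_\ell)\}_{\ell=1}^L$ consists of the points
$(i_\ell,\theta)\in\Qset$ with $|\theta-\theta_\ell|\le\varpi$, for
$1\le\ell\le L$. The \emph{far set} is the rest of $\Qset$.

\subsection{The QPAC recovery number}\label{subsec:budgets}

Let $\mathfrak S_L$ be a nonempty class of $L$-point subsets of $\Qset$,
with $L\ge1$. The bounds $u$, $U$, $D$, and $\eta_{\rm far}$ below are
finite nonnegative constants, required to be valid for every
$S\in\mathfrak S_L$.

\smallskip
\paragraph{Support interactions:}
For $j\ne\ell$ and $X\in\{K,H,dK,dH\}$, let
$|X(p_j,p_\ell)|\le u_X^{\rm SS}$. Put
\[
 \mathbf G_{\rm SS}:=
 \begin{bmatrix}u_K^{\rm SS}&u_H^{\rm SS}\\
 u_{dK}^{\rm SS}&u_{dH}^{\rm SS}\end{bmatrix},
 \qquad \eta_{\rm SS}:=(L-1)\rho_{\rm sp}(\mathbf G_{\rm SS}).
\]
When $\eta_{\rm SS}<1$, define
$\boldsymbol\Gamma=(\Gamma_K,\Gamma_H)^T$ and
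$\boldsymbol\Xi=(\Xi_K,\Xi_H)^T$ by
\begin{equation}\label{eq:Gamma}
 \boldsymbol\Xi=\boldsymbol\Gamma-(1,0)^T
 =(L-1)\mathbf G_{\rm SS}\boldsymbol\Gamma .
\end{equation}
Both vectors are nonnegative, because
$\boldsymbol\Gamma=\sum_{k\ge0}((L-1)\mathbf G_{\rm SS})^k(1,0)^T$.

\smallskip
\paragraph{Near-support curvature:}
For $X\in\{K,H\}$, let $|d^2X(p,p)|\le U_{X,2}^{\rm self}$ on $\Qset$, and
let $|d^2X(p_j,p_\ell)|\le U_{X,2}^{\rm SS}$ for $j\ne\ell$. Put
\begin{align*}
 E_{\rm curv}&:=2\Xi_KU_{K,2}^{\rm self}+2\Xi_HU_{H,2}^{\rm self}
 +2(L-1)\bigl(\Gamma_KU_{K,2}^{\rm SS}+\Gamma_HU_{H,2}^{\rm SS}\bigr),\\
 m_{\rm near}&:=2\underline\sigma^2-E_{\rm curv}.
\end{align*}
For $m=2,3$ and all $q$ in the near set, let
\begin{equation}\label{eq:D}
 \sum_\ell\bigl(\Gamma_K|d^mK(q,p_\ell)|+\Gamma_H|d^mH(q,p_\ell)|\bigr)
 \le D_m .
\end{equation}
The near budget is $+\infty$ if $m_{\rm near}\le0$, and otherwise
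\begin{equation}\label{eq:near}
 \eta_{\rm near}:=\frac{2\varpi D_3}{3m_{\rm near}}
 +\frac{\varpi^2D_2^2}{2m_{\rm near}} .
\end{equation}

\paragraph{Far-region leakage:}
For all $q$ in the far set, let
\begin{equation}\label{eq:far}
 \sum_\ell\bigl(\Gamma_K|K(q,p_\ell)|+\Gamma_H|H(q,p_\ell)|\bigr)
 \le\eta_{\rm far}.
\end{equation}
The recovery number is
$\mathfrak C_{\rm QPAC}:=\max\{\eta_{\rm SS},\eta_{\rm near},\eta_{\rm far}\}$
if $\eta_{\rm SS}<1$, and $+\infty$ otherwise.

\subsection{Main exact recovery theorem}

One inequality for the class now yields recovery of all its members.

\begin{thm}[Daei, Fodor, and Skoglund]\label{thm:main}
Suppose that $\mathfrak C_{\rm QPAC}<1$ for some taper, some radius
$\varpi>0$, and some bounds as in Section~\ref{subsec:budgets}. Then, for
every $\{p_1,\dots,p_L\}\in\mathfrak S_L$ and all nonzero
$c_1,\dots,c_L\in\mathbb C$, the measure
$\nu_\star=\sum_\ell c_\ell\delta_{p_\ell}$ is the unique solution of
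\[
 \min_\nu\|\nu\|_{\TV}\quad\text{subject to}\quad\FFR\nu=\FFR\nu_\star .
\]
\end{thm}

\begin{rem}[Relation to the original statement]
Theorem~2.3 of \cite{DFS} assumes in addition that $N_r\ge10$, that the
taper has flat ends, and that the $u_X^{\rm SS}$ dominate the envelopes of
a QPAC envelope system. By Definition~2.1 there, each finite envelope of
such a system is required to bound its kernel. Those hypotheses therefore
imply ours, with the same recovery number, and Theorem~\ref{thm:main}
contains the original statement. The quadratic-sum estimates of
\cite{DFS} serve to check the hypothesis for particular arrays. They are
not needed to deduce recovery from it.
\end{rem}

Table~\ref{tab:roles} shows how each budget enters the proof in
Appendix~\ref{app:proof}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\hline
Budget & Consequence & Mechanism\\
\hline
$\eta_{\rm SS}$ & correlations dominate $\Lambda$ & triangle inequality\\
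$\eta_{\rm near}$ & $\Lambda(\psi_q)<1$ for near $q\notin S$ &
Taylor expansion of the atom\\
$\eta_{\rm far}$ & $\Lambda(\psi_q)<1$ for far $q$ &
immediate from the first row\\
\hline
\end{tabular}
\medskip
\caption{The three budgets as bounds on one seminorm.}
\label{tab:roles}
\end{table}

\section{Discussion}\label{sec:discussion}

The two proofs are dual to each other. The gauged certificate of
\cite{DFS} is $P(q)=\ip{\psi_q}{\zeta}$, where $\zeta$ lies in the span of
the support atoms and tangents, $\ip{\psi_\ell}{\zeta}=v_\ell$ are
prescribed phases, and $\ip{h_\ell}{\zeta}=0$. Expanding $\psi_q$ as in
\eqref{eq:Lambda} gives $P(q)=\sum_\ell\overline{\alpha_\ell}v_\ell$. Thus
$\Lambda(\psi_q)$ is the maximum of $|P(q)|$ over all phases.

This maximum is easier to handle than an individual certificate. The numbers
$\Gamma_K,\Gamma_H$ no longer have to bound the solution of a linear
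system. They are weights, and \eqref{eq:Gamma} says exactly that they leave
a margin of one on each atom and zero on each tangent. The same computation
accounts for $E_{\rm curv}$. Minimality and uniqueness then follow together
from one inequality.

The Fresnel phase is used only to obtain \eqref{eq:gauge} and
$\sigma_q\ge\underline\sigma$. The proof therefore applies to any finite
family of $C^3$ arcs of atoms with these properties.

\appendix

\section{Proof of the exact recovery theorem}\label{app:proof}

Assume $\mathfrak C_{\rm QPAC}<1$, fix $S\in\mathfrak S_L$, and abbreviate
$\psi_\ell:=\psi_{p_\ell}$ and $h_\ell:=h_{p_\ell}$. Define the correlation
seminorms
\[
 C_\ell(x):=\Gamma_K|\ip x{\psi_\ell}|+\Gamma_H|\ip x{h_\ell}|,
 \qquad C:=\sum_\ell C_\ell,\qquad C_{\ne j}:=\sum_{\ell\ne j}C_\ell .
\]
In this notation, \eqref{eq:D} and \eqref{eq:far} read
\begin{equation}\label{eq:budgets}
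 C(\psi_q^{(m)})\le D_m\ \text{ on the near set},\qquad
 C(\psi_q)\le\eta_{\rm far}\ \text{ on the far set}.
\end{equation}

\subsection{Correlations dominate amplitudes}

By orthogonal projection, every vector has a decomposition as in
\eqref{eq:Lambda}. The first lemma controls its coefficients without
computing them.

\begin{lem}\label{lem:dominate}
The coefficients $\alpha_\ell$ in \eqref{eq:Lambda} are uniquely determined
linear functions of $x$. The resulting seminorm satisfies $\Lambda\le C$.
\end{lem}

\begin{proof}
For $\ell\ne j$, the pair $(C_\ell(\psi_j),C_\ell(h_j))^T$ is entrywise at
most $\mathbf G_{\rm SS}\boldsymbol\Gamma$. Summing over $\ell\ne j$ and
using \eqref{eq:Gamma} gives $C_{\ne j}(\psi_j)\le\Xi_K$ and
$C_{\ne j}(h_j)\le\Xi_H$. Since $\psi_j,h_j$ are orthonormal, every
$y=\alpha\psi_j+\beta h_j$ therefore satisfies
\begin{equation}\label{eq:cross}
 C_{\ne j}(y)\le\Xi_K|\alpha|+\Xi_H|\beta|=C_j(y)-|\alpha| .
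\end{equation}
Take any decomposition \eqref{eq:Lambda} and put
$y_j:=\alpha_j\psi_j+\beta_jh_j$. Each $C_j$ vanishes on $z$. The triangle
inequality, an exchange of the two indices, and \eqref{eq:cross} give
\[
 C(x)\ge\sum_j\Bigl(C_j(y_j)-\sum_{\ell\ne j}C_j(y_\ell)\Bigr)
 =\sum_j\bigl(C_j(y_j)-C_{\ne j}(y_j)\bigr)\ge\sum_j|\alpha_j| .
\]
In particular, $x=0$ forces every $\alpha_j$ to vanish. This gives
uniqueness, and hence linearity.
\end{proof}

\subsection{Atoms outside the support}

We next bound $\Lambda$ on the remaining atoms. Near a source, curvature
lowers the coefficient of that source by more than the other terms can add.

\begin{lem}\label{lem:inside}
For every $q\in\Qset\setminus S$, one has $\Lambda(\psi_q)<1$.
\end{lem}

\begin{proof}
On the far set, $\Lambda(\psi_q)\le C(\psi_q)\le\eta_{\rm far}<1$.
Otherwise $q=(i_j,\theta_j+t)$ for some $j$, with $0<|t|\le\varpi$. Put
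$\sigma:=\sigma_{p_j}$. By \eqref{eq:gauge},
\[
 \psi_j''=-\sigma^2\psi_j+\gamma h_j+w,\qquad w\perp\psi_j,h_j,
\]
where $\sigma^2=|d^2K(p_j,p_j)|\le U_{K,2}^{\rm self}$ and
$|\gamma|=|d^2H(p_j,p_j)|\le U_{H,2}^{\rm self}$. Also $C_j(w)=0$, and
$C_{\ne j}(\psi_j'')\le
(L-1)(\Gamma_KU_{K,2}^{\rm SS}+\Gamma_HU_{H,2}^{\rm SS})$.
Hence \eqref{eq:cross} gives
\[
 C(w)=C_{\ne j}(w)\le C_{\ne j}(\psi_j'')+\Xi_K\sigma^2+\Xi_H|\gamma|
 \le\tfrac12E_{\rm curv}.
\]
With $s:=\sigma^2t^2/2$, Taylor's formula reads
\begin{gather*}
 \psi_q=(1-s)\psi_j+\bigl(\sigma t+\tfrac12\gamma t^2\bigr)h_j
 +\tfrac12t^2w+R,\\
 R=\tfrac12\int_0^t(t-u)^2\,\psi'''_{(i_j,\theta_j+u)}\,du .
\end{gather*}
The path of integration stays in the near set, since $\Theta$ is an
interval. So $C(R)\le D_3|t|^3/6$ by \eqref{eq:budgets}. From
$\Lambda(\psi_j)=1$, $\Lambda(h_j)=0$, and $\Lambda\le C$, we obtain
\begin{equation}\label{eq:local}
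 \Lambda(\psi_q)\le|1-s|+\tfrac14E_{\rm curv}t^2+\tfrac16D_3|t|^3 .
\end{equation}
Now $|1-s|\le\frac12\bigl(1+(1-s)^2\bigr)=1-s+\frac12s^2$, and
$\underline\sigma^2\le\sigma^2\le C(\psi_j'')\le D_2$ because
$\Gamma_K\ge1$. Therefore
\begin{align*}
 \Lambda(\psi_q)
 &\le1-\tfrac14m_{\rm near}t^2+\tfrac16D_3|t|^3+\tfrac18D_2^2t^4\\
 &\le1-\tfrac14m_{\rm near}(1-\eta_{\rm near})\,t^2<1 .\qedhere
\end{align*}
\end{proof}

\subsection{Completion of the proof}

It remains to apply $\Lambda$ to the data equation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\FFR\nu=\FFR\nu_\star$ and put $\hat c_\ell:=\nu(\{p_\ell\})$. On the
indices with $b_n>0$, the data equation is
\[
 \sum_\ell(c_\ell-\hat c_\ell)e^{\mathrm i\chi(p_\ell)}\psi_\ell
 =\int_{\Qset\setminus S}e^{\mathrm i\chi(q)}\psi_q\,d\nu(q).
\]
Since $\Lambda$ is a finite sum of moduli of linear functions, applying it
gives
\[
 \sum_\ell|c_\ell-\hat c_\ell|
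 \le\int_{\Qset\setminus S}\Lambda(\psi_q)\,d|\nu|(q).
\]
If $|\nu|(\Qset\setminus S)=0$, this forces $\nu=\nu_\star$. Otherwise,
Lemma~\ref{lem:inside} makes the integral strictly smaller than
$|\nu|(\Qset\setminus S)$, and
\[
 \|\nu_\star\|_{\TV}
 \le\sum_\ell|\hat c_\ell|+\sum_\ell|c_\ell-\hat c_\ell|
 <|\nu|(S)+|\nu|(\Qset\setminus S)=\|\nu\|_{\TV}.\qedhere
\]
\end{proof}

\begin{rem}[A smaller near budget]\label{rem:sharper}
The constant $D_2$ was used only to bound $\sigma_{p_j}^2$, so any upper
bound for these numbers can replace it in \eqref{eq:near}. If
$\sigma_{p_j}^2\varpi^2\le2$ for all $j$, then $|1-s|=1-s$ in
\eqref{eq:local}, and the second term of \eqref{eq:near} can be omitted.
For instance, \cite[Example 5.1]{DFS} reports $\varpi=0.012$, $D_2<3400$,
$D_3<2.69\cdot10^5$, and $m_{\rm near}>4970$. These values give
$\sigma_{p_j}^2\varpi^2<0.49$, and the bound on the near budget falls from
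$0.601$ to below $0.44$. The other two budgets are unchanged.
\end{rem}

\end{document}
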